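\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}^{+}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\intr}{\operatorname{int}}

\title{\LARGE\bf On the best cones and coordinates for mixed monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachable-set bounds obtained from mixed monotonicity can grow exponentially faster than the sets they enclose, even with a tight decomposition function. We determine how much of this growth can be removed by choosing the ordering cone and a fixed nonlinear change of coordinates. We treat $C^1$ discrete-time systems without inputs, on a compact forward invariant set with finitely many periodic points of each period. Growth rates refer to small initial sets and to decomposition functions that are differentiable on the diagonal. For every proper polyhedral cone, the infimal rate is the larger of the maximal Lyapunov exponent and a quantity determined by the Jacobians along periodic orbits. In each dimension, a single cone is optimal for all such systems. Its infimal rate equals the Lyapunov exponent whenever every periodic orbit has a real multiplier. This is always so in odd dimension, and in any dimension after one state is added. In every even dimension, some stable linear system has expanding bounds for all cones and coordinates.
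\end{abstract}

\section{Introduction}

A map is mixed monotone if it is the diagonal restriction of a decomposition function, which increases in one argument and decreases in the other. Two evaluations of that function bound the image of an order interval, and iterating them gives an embedding system whose trajectories enclose reachable sets. This construction is used in stability analysis \cite{GH,Smith} and in abstraction-based control \cite{CA}.

Yang, Mickelin and Ozay \cite{YMO} showed that a bounded Jacobian, or bounded variation, already implies mixed monotonicity. What matters is therefore the quality of the bounds, and they closed by asking for better cones and better decompositions. For the orthant, the best decomposition is now known \cite{YO,ADC}. Its iterates still suffer from the wrapping effect \cite{Moore}: each image is replaced by a box, and the errors compound. The resulting gap between the growth exponents of the boxes and of the dynamics has recently been measured in recurrent networks \cite{XA}.

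Less is known about cones and coordinates. The closest work is that of Abate and Coogan \cite{AC}, who reduce conservatism by linear changes of coordinates, that is, by simplicial cones. Monotonicity with respect to more general cones is studied in \cite{Vander,JC}. Time-varying coordinates give stable interval observers for stable linear systems \cite{MB}. Lohner's method \cite{Lohner,NJ} and zonotope methods \cite{Kuhn} reduce wrapping by updating additional matrices along each trajectory. These results do not identify what a fixed cone, fixed coordinates and a fixed decomposition function can achieve for a nonlinear system.

This paper answers that question at the level of exponential rates for small initial sets. We consider a $C^1$ map, not necessarily invertible, on a compact forward invariant set with finitely many periodic points of each period. No valid enclosure has a rate below the maximal Lyapunov exponent $\lambda$. There are three contributions.

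First, we give an exact formula for the infimal rate of each cone in a class that contains all proper polyhedral cones (Theorem~\ref{thm:formula}). Any excess over $\lambda$ comes from individual periodic orbits, however complicated the rest of the dynamics is.

Secondly, we construct in each dimension one cone that is optimal for all these systems (Theorem~\ref{thm:cone}). In odd dimension its infimal rate is always $\lambda$. In even dimension the same holds after adding one state.

Thirdly, the parity restriction cannot be removed. In each even dimension there is a linear system for which every cone and every change of coordinates loses a factor of at least $7/6$ per step (Theorem~\ref{thm:even}).

Lower bounds above $\lambda$, including those behind the optimality of the cone, are proved for decomposition functions that are differentiable on the diagonal. For the orthant they hold for all decomposition functions.

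Triangularizing Jacobians along an orbit is the idea behind Lohner's method. The difficulty here is that the triangularizing frames are not the derivative of any map. We realize suitable substitutes by corrugation, a tool of convex integration \cite{Gromov,MS}, with shears chosen as in pipage rounding \cite{AS}. To control all orbits at once we use sets with small boundary \cite{Lind} and markers \cite{Krieger}. The versions needed are proved below.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\rho$ for the spectral radius, and $|A|$ for the entrywise absolute value. The group of $n\times n$ matrices with positive determinant is $\GL$.

A cone $K\subset\R^n$ is \emph{proper} if it is closed, convex and pointed, with nonempty interior. Its dual is $K^*$. We write $x\preceq y$ if $y-x\in K$, and $[x,y]=\{v:x\preceq v\preceq y\}$. The diameter of $[x,y]$ is at most a constant times $\|y-x\|$. Fix $w\in\intr K$ and $\varphi\in\intr K^*$.

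\begin{assum}\label{as}
The map $f:\R^n\to\R^n$ is $C^1$ with bounded Jacobian. The set $X$ is nonempty and compact, $f(X)\subseteq X$, and $X$ contains finitely many periodic points of each period.
\end{assum}

This assumption is in force throughout. A bounded Jacobian can be arranged by changing $f$ away from $X$. The finiteness condition holds, for example, if all periodic orbits in $X$ are hyperbolic. The \emph{maximal Lyapunov exponent} is
\[
\lambda=\lim_{k\to\infty}\frac1k\log\max_{x\in X}\|Df^k(x)\|\in[-\infty,\infty).
\]
A \emph{change of coordinates} is an orientation-preserving $C^1$ diffeomorphism $h$ of $\R^n$. We write $F=h\circ f\circ h^{-1}$ and $Y=h(X)$. The pair $(F,Y)$ has the same exponent $\lambda$.

\begin{defn}(Decomposition Function)
A map $g:\R^n\times\R^n\to\R^n$ is a \emph{decomposition function} of $F$ if $g(y,y)=F(y)$, and $g$ preserves $\preceq$ in its first argument and reverses it in its second. It is \emph{regular} if it is differentiable at every point $(y,y)$.
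\end{defn}

The associated embedding system is
\begin{equation}\label{eq:emb}
\overline y_{k+1}=g(\overline y_k,\underline y_k),\qquad
\underline y_{k+1}=g(\underline y_k,\overline y_k).
\end{equation}
It preserves inclusion of order intervals, and $F^k([\underline y_0,\overline y_0])\subseteq[\underline y_k,\overline y_k]$; see \cite{CA}.

\begin{defn}(Rate)
A real number $a$ is a \emph{rate} of $(h,g)$ if there are $C,\delta_0>0$ with the following property. For $y\in Y$ and $\delta>0$, the solution of \eqref{eq:emb} with $\underline y_0=y-\delta w$, $\overline y_0=y+\delta w$ satisfies
\[
\|\overline y_k-\underline y_k\|\le C\delta e^{ak}
\quad\text{whenever}\quad \delta\max\{1,e^{ak}\}\le\delta_0 .
\]
The \emph{infimal rate} $\chi_K(f)$ is the infimum of the rates over all changes of coordinates $h$ and all regular $g$.
\end{defn}

Since $h$ and $h^{-1}$ are locally Lipschitz, a rate also bounds the enclosures in the original coordinates.

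\begin{defn}(Domination)
A matrix $B$ \emph{dominates} $A$ if $B+A$ and $B-A$ both map $K$ into $K$.
\end{defn}

For the orthant this means $B\ge|A|$. Domination is preserved by sums, and also by products, because
\[
2(BB'\pm AA')=(B+A)(B'\pm A')+(B-A)(B'\mp A').
\]
Let $J$ be a large positive multiple of the map $v\mapsto\varphi(v)w$. Since $\varphi(v)$ is at least a positive constant times $\|v\|$ on $K$, we can choose $J$ so that $\|A\|J$ dominates $A$ for every $A$.

\begin{defn}(Cost of a Periodic Orbit)
Let $\gamma=(x_0,\dots,x_{p-1})$ be a periodic orbit in $X$ of period $p$, and let $A_i=Df(x_i)$. Its \emph{multipliers} are the eigenvalues of $A_{p-1}\cdots A_0$. Its \emph{cost} is
\[
\omega_K(\gamma)=\inf\ \frac1p\log\rho(B_{p-1}\cdots B_0).
\]
The infimum is over $T_i\in\GL$, with $T_p=T_0$, and matrices $B_i$ that dominate $T_{i+1}A_iT_i^{-1}$.
\end{defn}

\begin{defn}(Cornered Cone)
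A nonzero $u\in K$ is a \emph{corner} if the image of $K$ in $\R^n/\R u$ is a proper polyhedral cone. A proper cone is \emph{cornered} if it has $n$ linearly independent corners.
\end{defn}

The quotient of a proper polyhedral cone by an extreme ray is proper and polyhedral. Hence all proper polyhedral cones are cornered.

\section{Main Results}

We first express rates through products of dominating matrices, and then construct coordinates that make these products triangular. The formula for $\chi_K$ and the optimal cone follow from these two steps.

\subsection{On the Relation Between Rates and Dominating Matrices}

For a matrix field $B$, put $B^{(k)}(y)=B(F^{k-1}y)\cdots B(y)$.

\begin{prop}\label{prop:lower}
Let $K$ be any proper cone, $g$ any decomposition function, and $a$ a rate of $(h,g)$. Then $a\ge\lambda$. If $g$ is regular, or if $K=\R^n_+$, then $a\ge\omega_K(\gamma)$ for every periodic orbit $\gamma$.
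\end{prop}

\begin{proof}
The interval $[-w,w]$ contains a ball about $0$. Fixing $k$ and letting $\delta\to0$ in the enclosure property gives $\|DF^k(y)\|\le C'e^{ak}$ on $Y$, with $C'$ independent of $k$ and $y$. Thus $a\ge\lambda$.

If $g$ is regular, then $D_1g(y,y)$ and $-D_2g(y,y)$ preserve $K$. Hence $B(y)=D_1g(y,y)-D_2g(y,y)$ dominates $DF(y)$. For fixed $k$, the chain rule gives
\begin{equation}\label{eq:lin}
\begin{aligned}
\overline y_k&=F^k(y)+\delta B^{(k)}(y)w+o(\delta),\\
\underline y_k&=F^k(y)-\delta B^{(k)}(y)w+o(\delta).
\end{aligned}
\end{equation}
So $\|B^{(k)}(y)w\|\le Ce^{ak}$. The matrix $B^{(k)}$ maps $[-w,w]$ into $[-B^{(k)}w,B^{(k)}w]$, and therefore $\|B^{(k)}(y)\|\le C''e^{ak}$. At $y=h(x_0)$ this yields $\rho(B^{(p)}(y))\le e^{ap}$. Taking $T_i=Dh(x_i)$ shows that $\omega_K(\gamma)\le a$.

For the orthant, the enclosures of any $g$ contain the boxes obtained by taking the smallest box around the image at every step. Those boxes have half-widths $\delta B^{(k)}(y)w+o(\delta)$ with $B=|DF|$. The same argument applies.
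\end{proof}

The next result is a converse. It extends the Jacobian-bound construction of \cite{YMO} to general cones and state-dependent slopes.

\begin{prop}\label{prop:build}
Let $B$ be a smooth matrix field on $\R^n$, constant outside a compact set, such that $B(y)$ dominates $DF(y)$ for all $y$. Then $F$ has a $C^1$ decomposition function for which every
\[
a>\beta(B):=\lim_{k\to\infty}\frac1k\log\max_{y\in Y}\|B^{(k)}(y)\|
\]
is a rate.
\end{prop}

\begin{proof}
Take a basis $\varphi_1,\dots,\varphi_n\in\intr K^*$ of the dual space and set
\begin{align*}
g(x,y)={}&\tfrac12\big(F(x)+F(y)\big)+\tfrac12B\big(\tfrac{x+y}2\big)(x-y)\\
&+\kappa\sum_j\varphi_j(x-y)\,|\varphi_j(x-y)|\;w .
\end{align*}
This map is $C^1$, and $g(y,y)=F(y)$. For $v\in K$,
\begin{align*}
D_1g(x,y)v&=\tfrac12\big(B(x)+DF(x)\big)v+r_1+sw,\\
-D_2g(x,y)v&=\tfrac12\big(B(y)-DF(y)\big)v+r_2+sw,
\end{align*}
where $s=2\kappa\sum_j|\varphi_j(x-y)|\varphi_j(v)$. Since $DB$ is bounded, $\|r_i\|\le C\|x-y\|\|v\|$. Also $s\ge c\kappa\|x-y\|\|v\|$ for some $c>0$. For large $\kappa$ both right-hand sides lie in $K$, so $g$ is a decomposition function.

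On the diagonal $D_1g-D_2g=B$. Thus \eqref{eq:lin} holds, uniformly on $Y$ for each $k$. Choose $H$ with $B^{(H)}(y)w\preceq\frac12e^{aH}w$ on $Y$. For all $\delta$ below some $\delta_0$, the enclosure after $H$ steps then lies in $F^H(y)+\delta e^{aH}[-w,w]$. Under the condition $\delta\max\{1,e^{ak}\}\le\delta_0$, this inclusion can be iterated $\lfloor k/H\rfloor$ times. The remaining steps cost a bounded factor because $g$ is locally Lipschitz.
\end{proof}

\subsection{Coordinates That Align Frames With a Cone}

For a Borel set $S\subseteq X$, let $\capa(S)$ be the supremum of $\mu(S)$ over all $f$-invariant probability measures $\mu$ on $X$. Call $S$ \emph{null} if $\capa(S)=0$, and \emph{tame} if its boundary relative to $X$ is null. Tame sets form an algebra that is closed under preimages by $f|_X$.

Invariant probability measures form a weakly compact set, and $\mu\mapsto\mu(Z)$ is upper semicontinuous for compact $Z$. Consequently, if compact sets $Z_j$ decrease to a null set, then
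\begin{equation}\label{eq:cap}
\capa(Z_j)\to0 .
\end{equation}

\begin{lem}\label{lem:null}
Let $\theta:\R^n\to\R$ be smooth and let $S\subset\R$ be countable. For Lebesgue almost every polynomial $q$ of degree at most $n$, the set $Z_q=\{x\in X:\theta(x)+q(x)\in S\}$ is null.
\end{lem}

\begin{proof}
Let $\mathcal P$ be the space of these polynomials. Fix times $k_0<\dots<k_n$ and values $s_0,\dots,s_n\in S$. Consider the pairs $(x,q)\in\R^n\times\mathcal P$ for which the points $f^{k_i}(x)$ are distinct and $(\theta+q)(f^{k_i}x)=s_i$ for all $i$. Elements of $\mathcal P$ interpolate arbitrary values at $n+1$ distinct points. These pairs therefore form a $C^1$ manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ has measure zero.

There are countably many choices of $k_i$ and $s_i$, and $X$ has countably many periodic points. For almost every $q$, the set $Z_q$ thus contains no periodic point and at most $n$ distinct points of any orbit. Every orbit then visits $Z_q$ at most $n$ times. By invariance, $k\mu(Z_q)\le n$ for all $k$ and $\mu$.
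\end{proof}

Apply the lemma to $\theta(x)=\|x-x_0\|^2$ with $q$ small. It gives both relatively open and closed tame sets between the traces on $X$ of any two concentric balls of different radii. In particular, $X$ has finite tame partitions of arbitrarily small mesh.

The next lemma is the only place where corners are used.

\begin{lem}\label{lem:round}
Let $K$ be cornered. There are a finite set $\mathcal U$ of invertible matrices and a constant $C\ge1$ with the following properties.

(i) Every invertible $E$ has a binary tree of depth at most $n^2$, with matrices as labels and root $I$. The children of a node $M$ are $(I+t^\pm\xi\eta^T)M$, where
\[
\eta^T\xi=0,\quad \|\xi\|\|\eta\|\le C,\quad -1\le t^-<0<t^+\le1 .
\]
For every leaf $M$, some $U\in\mathcal U$ makes $U^{-1}ME$ upper triangular.

(ii) To each $U,U'\in\mathcal U$ and upper triangular $R$ one can assign a matrix that dominates $U'RU^{-1}$, so that the following holds. Let $\tilde A_j=U_{j+1}R_jU_j^{-1}$, $0\le j<k$, have assigned matrices $\tilde B_j$. Suppose all products of $i$ consecutive $\tilde A_j$ have norm at most $\Gamma e^{ai}$, for $1\le i\le k$, where $\Gamma\ge1$. Then
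\begin{equation}\label{eq:tri}
\|\tilde B_{k-1}\cdots\tilde B_0\|\le C\,\Gamma^{2n}k^ne^{ak}.
\end{equation}
\end{lem}

\begin{proof}
We build lists $(u_1,\dots,u_i)$ of vectors in $K$. Let $K_i$ be the image of $K$ modulo their span. For each list with $i<n$, fix \emph{candidates} $b_1,\dots,b_{n-i}\in K$ that complete it to a basis. For $i=0$ take independent corners. For $i\ge1$ take vectors whose images generate independent extreme rays of $K_i$. A list may be extended by any of its candidates. By induction $K_i$ is proper and polyhedral for $i\ge1$, so the construction can continue. Let $\mathcal U$ consist of the matrices $U=[u_1\cdots u_n]$ of complete lists.

(i) Suppose that at a node $M$ we have a list $(u_1,\dots,u_i)$ such that column $j$ of $ME$ lies in the span of $u_1,\dots,u_j$ for each $j\le i$. Write column $i+1$ as $\sum_jv_jb_j$ modulo the span of the list. Some $v_j$ is nonzero. If exactly one is, append that $b_j$ to the list.

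Otherwise choose $j\ne l$ with $v_jv_l\ne0$. Using the basis dual to $(u_1,\dots,u_i,b_1,\dots,b_{n-i})$, set
\begin{align*}
\xi&=\sgn(v_j)b_j-\sgn(v_l)b_l,& t^+&=\frac{|v_l|}{|v_j|+|v_l|},\\
\eta&=\sgn(v_j)b_j^*+\sgn(v_l)b_l^*,& t^-&=\frac{-|v_j|}{|v_j|+|v_l|}.
\end{align*}
Both shears $I+t^\pm\xi\eta^T$ fix the list. They change only the coefficients $v_j,v_l$, and each annihilates one of the two. So fewer than $n$ shears are needed per column. Only finitely many pairs $(\xi,\eta)$ occur, which gives the uniform bound.

(ii) Since $K_{i-1}$ is closed and pointed, there is $\psi_i\in K^*$ with $\psi_i(u_j)=0$ for $j<i$ and $\psi_i(u_i)=1$. Let $\Psi$ have rows $\psi_i$. Then $\Psi K\subseteq\R^n_+$, and $\Psi U$ is upper triangular with unit diagonal. Also $U'\R^n_+\subseteq K$. Hence $U'RU^{-1}=U'R(\Psi U)^{-1}\Psi$ is dominated by
\[
U'\,|R(\Psi U)^{-1}|\,\Psi=U'WU^{-1},
\]
where $W=|R(\Psi U)^{-1}|\,\Psi U$. This is the assigned matrix. The matrix $W$ is upper triangular, with $W_{ii}=|R_{ii}|$ and $\|W\|\le C'\|R\|$.

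The product in \eqref{eq:tri} equals $U_kW_{k-1}\cdots W_0U_0^{-1}$. An entry of $W_{k-1}\cdots W_0$ is a sum over at most $k^{n-1}$ monotone index paths. A path has at most $n-1$ jumps, each contributing at most $C''\Gamma e^a$. It has at most $n$ constant stretches. A stretch of length $i$ contributes the modulus of a diagonal entry of a product of $i$ consecutive $R_j$, which is at most $C''\Gamma e^{ai}$. The constants depend only on $K$, and \eqref{eq:tri} follows.
\end{proof}

The two shears at a node have opposite signs, so they can be realized by a zigzag of small amplitude.

\begin{lem}\label{lem:corr}
Let $K$ be cornered. Partition $X$ into finitely many tame sets, and give each set either a tree from Lemma~\ref{lem:round} or the tree with the single node $I$. For every $\delta>0$ there are a $C^\infty$ change of coordinates $h$, equal to the identity outside a compact set, and finitely many disjoint compact sets $G_j\subseteq X$ such that:
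\begin{enumerate}
\item $\|(Dh)^{\pm1}\|\le C$ on $\R^n$, where $C$ depends only on $K$;
\item $\capa(X\setminus\bigcup_jG_j)<\delta$;
\item each $G_j$ lies in one set of the partition, and $\|Dh-M_j\|<\delta$ on $G_j$ for a leaf $M_j$ of its tree.
\end{enumerate}
\end{lem}

\begin{proof}
We first realize one branching $(\xi,\eta,t^\pm)$ on a compact set $Q\subseteq X$, with tolerance $\delta'$. Let $\zeta:\R^n\to[0,1]$ be a smooth cutoff, equal to $1$ near $Q$ and supported in a prescribed bounded neighborhood of $Q$. Define $\alpha\in(0,1)$ by $\alpha t^++(1-\alpha)t^-=0$.

Choose $\nu$ so large that $\|\xi\|\|\nabla\zeta\|/\nu<\delta'/2$. By Lemma~\ref{lem:null}, choose $\theta(x)=\eta^Tx+q(x)$ such that $\|\xi\|\|\nabla q\|<\delta'/2$ on the support of $\zeta$, and such that
\[
\{x\in X:\nu\theta(x)\in\mathbb Z\cup(\alpha+\mathbb Z)\}
\]
is null. For small $r>0$, mollifying a zigzag gives a smooth $1$-periodic function $s$ with $|s|\le1$ and $t^-\le s'\le t^+$, such that $s'=t^+$ on $[r,\alpha-r]$ and $s'=t^-$ on $[\alpha+r,1-r]$. Put
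\[
h(x)=x+\nu^{-1}\zeta(x)\,s(\nu\theta(x))\,\xi .
\]
Then $Dh$ is within $\delta'$ of $I+t\xi\eta^T$, where $t=\zeta\,s'(\nu\theta)\in[-1,1]$. This shear has inverse $I-t\xi\eta^T$. For small $\delta'$, both $Dh$ and its inverse are therefore bounded in terms of $K$ alone. The map $h$ is a proper local diffeomorphism of $\R^n$, hence a diffeomorphism.

Let $Q^+$ and $Q^-$ be the compact parts of $Q$ where $\nu\theta$ lies, modulo $1$, in the two intervals above. On $Q^\pm$, the matrix $Dh$ is within $\delta'$ of $I+t^\pm\xi\eta^T$. By \eqref{eq:cap}, $\capa(Q\setminus(Q^+\cup Q^-))<\delta'$ for small $r$.

Now remove a thin open neighborhood of the boundaries of the partition. By \eqref{eq:cap}, this leaves disjoint compact sets at an arbitrarily small loss of capacity. Realize the first branching of each tree on its set, using disjoint supports. Then pass to the conjugated map, which again satisfies Assumption~\ref{as}, and realize the next branchings on the images of the sets $Q^\pm$. Keep the supports away from sets that have already reached a leaf.

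After at most $n^2$ rounds, the composition satisfies 1). Conjugacy preserves capacity, so sufficiently small tolerances give 2), and the chain rule gives 3).
\end{proof}

The bound in 1) does not depend on $\delta$. This is what makes rare visits to the exceptional set harmless.

\subsection{An Exact Formula for the Infimal Rate}

\begin{thm}\label{thm:formula}
Under Assumption~\ref{as}, every cornered cone $K$ satisfies
\begin{equation}\label{eq:main}
\chi_K(f)=\max\Big\{\lambda,\ \sup_\gamma\omega_K(\gamma)\Big\},
\end{equation}
where $\gamma$ runs over the periodic orbits in $X$ and $\sup\emptyset=-\infty$. The infimum can be approached with $g$ of class $C^1$ and with $h$ of class $C^\infty$, equal to the identity outside a compact set. Allowing non-regular $g$ does not change it if $K=\R^n_+$ or if the right side equals $\lambda$.
\end{thm}

\begin{proof}
The lower bounds are in Proposition~\ref{prop:lower}. For the upper bound, fix a real $a$ above the right side of \eqref{eq:main}, and fix $\varepsilon>0$. We construct coordinates and a dominating field $B$ with $\beta(B)\le a+4\varepsilon$.

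Choose $c\ge1$ with $\|Df^k\|\le ce^{ak}$ on $X$ for all $k$. Let $C\ge1$, depending only on $K$, serve in Lemmas~\ref{lem:round} and~\ref{lem:corr}, and also bound $\|J\|$ and $\|M^{\pm1}\|$ for every leaf $M$.

\emph{Step 1: short periodic orbits.}
Put $\Gamma_1=2C^2c$ and $C_1=C^3\Gamma_1^{2n+2}$. Choose $N\ge2$ such that
\begin{equation}\label{eq:N}
C_1m^n\le e^{\varepsilon m}\quad\text{for all } m\ge N .
\end{equation}
Let $P$ be the finite set of points of $X$ with period less than $N$. Since $a>\omega_K(\gamma)$ for all $\gamma$, each $z\in P$ has matrices $T_z\in\GL$ and $B_z$ such that $B_z$ dominates $T_{f(z)}Df(z)T_z^{-1}$ and
\begin{equation}\label{eq:per}
\|B_{f^{k-1}(z)}\cdots B_z\|\le c'e^{ak}
\end{equation}
for all $k$, with a constant $c'\ge1$.

Each $T_z$ is a product of matrix exponentials. Composing time-one maps of cut-off linear vector fields gives a smooth diffeomorphism $h_z$, supported in the unit ball, with $h_z(0)=0$ and $Dh_z(0)=T_z$. Let $D\ge1$ bound all $\|(Dh_z)^{\pm1}\|$. Put $\Gamma_2=D^2\Gamma_1$ and $C_2=c'C^3\Gamma_2^{2n+2}$, and choose $L\ge N$ such that
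\begin{equation}\label{eq:L}
C_2m^n\le e^{\varepsilon m}\quad\text{for all } m\ge L .
\end{equation}

Take $r$ so small that the closed $2r$-balls about the points of $P$ are disjoint and contain no other point of $X$ with period less than $L$. Conjugate by the map that equals $z+rh_z((x-z)/r)$ on the $r$-ball about each $z$ and is the identity elsewhere. Rescaling does not affect the bound $D$, and points of period less than $L$ do not move. Keep the names $f$ and $X$ for the conjugated system.

Choose a closed tame set $O\subseteq X$ that contains the traces of the closed $r$-balls and lies in the $2r$-balls. Now $B_z$ dominates $Df(z)$, and for $x\in X$,
\begin{equation}\label{eq:growth}
\|Df^k(x)\|\le
\begin{cases}
ce^{ak}&\text{if }x,f^k(x)\notin O,\\
D^2ce^{ak}&\text{in general.}
\end{cases}
\end{equation}
Finally, choose $C_3\ge1$ with $C_2m^n\le C_3e^{\varepsilon m}$ for all $m\ge1$, and an integer $H\ge1$ with $C_3^2\le e^{\varepsilon H}$.

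\emph{Step 2: piecewise constant Jacobians.}
Let $\delta\in(0,1)$ be small in terms of the data fixed so far. Choose disjoint, relatively open, tame neighborhoods $O_z\subseteq O$ of the points $z\in P$. Make them so small that $\|Df-Df(z)\|<\delta$ on $O_z$, and that $f(O_z)$ meets no $O_{z'}$ with $z'\ne f(z)$. Let $O_0=\bigcup_zO_z$.

Choose a matrix field $A$ on $X$, constant on the sets of a finite tame partition, with $\|A-Df\|<\delta$ and $A=Df(z)$ on $O_z$. For small $\delta$,
\begin{equation}\label{eq:approx}
\|A(f^{k-1}x)\cdots A(x)-Df^k(x)\|\le ce^{ak}
\end{equation}
for all $x\in X$ and $1\le k\le2L$.

\emph{Step 3: markers.}
Set $\ell(x)=L$ if $f^j(x)\in O$ for some $0\le j\le L$, and $\ell(x)=N$ otherwise. Draw an arc from $x$ to $f^k(x)$ whenever $1\le k<\ell(x)$. If $S$ is tame, so is the set $\operatorname{pre}(S)$ of points with an arc into $S$.

Every $x\notin O_0$ has a tame neighborhood containing no arc. This is clear unless $x$ is periodic with period less than $L$. In that case its period is at least $N$ and its orbit avoids the closed set $O$. Then $\ell=N$ near $x$, and the claim again follows by continuity.

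By compactness, $X\setminus O_0$ is a disjoint union of tame sets $Q_1,\dots,Q_s$, none of which contains an arc. We apply the two-pass construction of Chv\'atal and Lov\'asz \cite{CL}:
\begin{align*}
S_j&=Q_j\setminus\operatorname{pre}\big(\textstyle\bigcup_{i<j}S_i\big),&& j=1,\dots,s,\\
V_j&=S_j\setminus\operatorname{pre}\big(\textstyle\bigcup_{i>j}V_i\big),&& j=s,\dots,1.
\end{align*}
The tame set $V=\bigcup_jV_j$ of \emph{markers} contains no arc. Every point outside $O_0$ reaches $V$ along at most two arcs. Hence the hitting time $\tau(x)=\inf\{k\ge0:f^k(x)\in V\}$, which may be infinite, satisfies
\begin{equation}\label{eq:tau}
\tau(x)\ge2L\ \Longrightarrow\ x\in O_0 .
\end{equation}

\emph{Step 4: coordinates.}
Define orthogonal matrices $E(x)$ on $\{\tau<2L\}$ by induction on $\tau$. On $V$ put $E=I$. Elsewhere use an RQ factorization to make $E(fx)^TA(x)E(x)$ upper triangular, with a choice that depends only on $A(x)$ and $E(fx)$. This works for singular $A(x)$ too. The field $E$ takes finitely many values, each on a tame set.

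Take a finite tame partition that separates the sets $O_z$ and on whose sets $A$, $\min\{\tau,2L+1\}$ and $E$, where defined, are constant. Assign the tree of $E$ where $\tau<2L$, and the single node $I$ elsewhere. Lemma~\ref{lem:corr} gives $h$ and $G=\bigcup_jG_j$. Write $M(x)=M_j$ on $G_j$. If $\tau(x)<2L$, let $U(x)\in\mathcal U$ be the matrix belonging to this leaf.

For $x\in G\cap f^{-1}G$ put $\tilde A(x)=M(fx)A(x)M(x)^{-1}$. Define a matrix $\tilde B(x)$ that dominates $\tilde A(x)$ in three cases.
\begin{itemize}
\item \emph{Triangular step}, $0<\tau(x)<2L$. The matrix $U(fx)^{-1}\tilde A(x)U(x)$ is upper triangular, because $U^{-1}ME$ is so at both $x$ and $f(x)$. Let $\tilde B(x)$ be the matrix assigned by Lemma~\ref{lem:round}(ii).
\item \emph{Periodic step}, $\tau(x)>2L$. By \eqref{eq:tau}, $x\in O_z$ and $f(x)\in O_{f(z)}$ for some $z\in P$. Here $\tilde A(x)=Df(z)$. Let $\tilde B(x)=B_z$.
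\item \emph{Junction}, $\tau(x)\in\{0,2L\}$. Let $\tilde B(x)=\|\tilde A(x)\|J$.
\end{itemize}

\emph{Step 5: products along orbits in $G$.}
Let $x_j=f^j(x)$ lie in $G$ for $0\le j\le H$. We claim that
\begin{equation}\label{eq:window}
\|\tilde B(x_{H-1})\cdots\tilde B(x_0)\|\le e^{(a+2\varepsilon)H}.
\end{equation}
Cut the orbit at its visits to $V$. Each piece consists of at most two junctions, one run of periodic steps, and one run of fewer than $2L$ triangular steps.

In a product of consecutive matrices $\tilde A$, the inner factors $M$ cancel. By \eqref{eq:growth} and \eqref{eq:approx}, a product of $i\le2L$ of them has norm at most $\Gamma_2e^{ai}$. A junction thus contributes at most $C\Gamma_2e^a$. Together with \eqref{eq:tri} and \eqref{eq:per}, this bounds the contribution of a piece with $m$ steps by $C_2m^ne^{am}$.

If a piece avoids $O$, endpoints included, it has no periodic steps and $\Gamma_1$ can replace $\Gamma_2$. Its contribution is then at most $C_1m^ne^{am}$.

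A piece that joins two markers has $m\ge N$, since $V$ contains no arc. If it meets $O$, it has $m\ge L$: otherwise its first point would have $\ell=L$ and an arc to its last point. By \eqref{eq:N} and \eqref{eq:L}, each such piece contributes at most $e^{(a+\varepsilon)m}$. There are at most two other pieces, each contributing at most $C_3e^{(a+\varepsilon)m}$. The choice of $H$ gives \eqref{eq:window}.

\emph{Step 6: a smooth dominating field.}
The set $G\cap f^{-1}G$ is a finite disjoint union of compact sets $Z_l$ on which $\tilde A$ and $\tilde B$ have constant values $\tilde A_l$ and $\tilde B_l$. For $F=h\circ f\circ h^{-1}$ we have $\|DF-\tilde A_l\|<C_4\delta$ on $h(Z_l)$, with $C_4$ independent of $\delta$. Choose smooth cutoffs $\zeta_l$ with values in $[0,1]$, equal to $1$ on $h(Z_l)$, with disjoint compact supports on which this inequality persists. Then
\[
B=\sum_l\zeta_l\,(\tilde B_l+C_4\delta J)+\Big(1-\sum_l\zeta_l\Big)\sup_{\R^n}\|DF\|\;J
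\]
dominates $DF$ everywhere. By Lemma~\ref{lem:corr}, $\|B\|$ has a bound independent of $\delta$.

Consider the continuous function
\[
u(x)=\max\big\{a,\ H^{-1}\log\|B^{(H)}(h(x))\|\big\}
\]
on $X$. It is bounded independently of $\delta$. Since $H$ was fixed before $\delta$, \eqref{eq:window} gives $u(x)\le a+3\varepsilon$ whenever $x_0,\dots,x_H\in G$, provided $\delta$ is small. The remaining points have capacity at most $(H+1)\delta$. For small $\delta$, we therefore have $\int u\,d\mu\le a+4\varepsilon$ for every invariant $\mu$.

Split a long product into blocks of length $H$, and average over the $H$ possible offsets. This gives
\[
\log\|B^{(k)}(h(x))\|\le\sum_{j<k}u(f^jx)+O(1),
\]
uniformly in $x$ and $k$. Every weak limit of empirical measures on orbit segments whose lengths tend to infinity is invariant, so
\[
\limsup_{k\to\infty}\ \max_{x\in X}\frac1k\sum_{j<k}u(f^jx)\le\sup_\mu\int u\,d\mu
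\]
(see also \cite[Sec.~1]{Bochi}). Hence $\beta(B)\le a+4\varepsilon$, and Proposition~\ref{prop:build} completes the proof.
\end{proof}

To apply the formula we need to estimate the costs. Let $\mathcal L=\{(t,v)\in\R\times\R^{n-1}:\|v\|\le t\}$ be the Lorentz cone. Cones are said to converge if their intersections with the unit ball converge in the Hausdorff metric. For an orbit $\gamma$ of period $p$ with multipliers $\sigma$, put
\[
\pi(\gamma)=\frac1p\log\max_\sigma\big(|\operatorname{Re}\sigma|+|\operatorname{Im}\sigma|\big).
\]

\begin{lem}\label{lem:cost}
(i) The cost $\omega_K(\gamma)$ is upper semicontinuous in $(K,A_0,\dots,A_{p-1})$, and $\omega_{TK}=\omega_K$ for $T\in\GL$.

(ii) $\omega_{\R^n_+}(\gamma)\le\pi(\gamma)$, with equality if $n=2$.

(iii) If $\gamma$ has a real multiplier, then $\omega_{\mathcal L}(\gamma)\le\lambda$.
\end{lem}

\begin{proof}
If $B$ dominates $A$, then $B+\varepsilon J\pm A$ map the unit vectors of $K$ into a compact subset of $\intr K$. So $B+\varepsilon J$ dominates all matrices near $A$, for all proper cones near $K$. Continuity of $\rho$ gives semicontinuity. Conjugation gives the invariance in (i).

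Fix $r>\rho(A_{p-1}\cdots A_0)^{1/p}$. The real periodic Schur decomposition \cite{BGV} provides orthogonal $T_i$ for which all $T_{i+1}A_iT_i^{-1}$ are block upper triangular with a common pattern. Blocks of size one correspond to real multipliers, and blocks of size two to nonreal pairs. A common diagonal scaling makes the off-diagonal blocks arbitrarily small. By (i), it suffices to bound the cost of the block diagonal limit.

Further changes of basis give each scalar block modulus at most $r$. They also turn the blocks of a nonreal pair $\sigma,\bar\sigma$ into $|\sigma|^{1/p}I$, except for one factor, which becomes $|\sigma|^{1/p}$ times the rotation by $\arg\sigma$. Changing signs of basis vectors makes the combined transformations orientation-preserving. It affects neither the norms of the blocks nor the absolute values of their entries. Denote the resulting matrices by $A_i'$.

For the orthant, $B_i=|A_i'|$ gives the inequality in (ii). Conversely, let $n=2$. Any admissible product of the $B_i$ is entrywise at least $|M|$, for some $M=(m_{ij})$ similar to $A_{p-1}\cdots A_0$. For real multipliers, use $\rho(|M|)\ge\rho(M)$. For nonreal ones,
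\begin{align*}
\rho(|M|)&\ge\tfrac12(|m_{11}|+|m_{22}|)+|m_{12}m_{21}|^{1/2}\\
&\ge|\operatorname{Re}\sigma|+|\operatorname{Im}\sigma| .
\end{align*}

For (iii), order the basis so that a scalar block comes first. Then $A_i'=\diag(\alpha_i,D_i)$ with $|\alpha_i|\le r$ and $\|D_i\|\le r$. Put $B_i=\diag(r,\alpha_iD_i/r)$. The matrices
\[
B_i\pm A_i'=(r\pm\alpha_i)\diag(1,\pm D_i/r)
\]
preserve $\mathcal L$, and $\|B_i\|\le r$. Thus $\omega_{\mathcal L}(\gamma)\le\frac1p\log\rho(A_{p-1}\cdots A_0)\le\lambda$.
\end{proof}

Every proper cone in the plane is a $\GL$-image of the quadrant. Theorem~\ref{thm:formula} and Lemma~\ref{lem:cost} therefore give the following.

\begin{coro}\label{cor:box}
Under Assumption~\ref{as},
\[
\lambda\le\chi_{\R^n_+}(f)\le\max\Big\{\lambda,\sup_\gamma\pi(\gamma)\Big\}\le\lambda+\log\sqrt2 .
\]
If all multipliers are real, then $\chi_{\R^n_+}(f)=\lambda$. If $n=2$, then $\chi_K(f)=\max\{\lambda,\sup_\gamma\pi(\gamma)\}$ for every proper cone $K$.
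\end{coro}

\begin{Example}
Let $f$ rotate the plane by an angle $\theta$ that is an irrational multiple of a full turn. This is the classical example of wrapping. Here $\lambda=0$, but no linear change of coordinates gives a rate below $b=\log(|\cos\theta|+|\sin\theta|)>0$. If $X$ is a disk about the origin, then $\chi_K(f)=b$ for all $K$. If $X$ is an annulus about the origin, then $\chi_K(f)=0$. The unavoidable loss is due entirely to the fixed point.
\end{Example}

\begin{Example}
Let $f$ be the time-$\Delta$ map of a compactly supported $C^1$ vector field. Suppose $X$ is compact and forward invariant for the flow, with finitely many equilibria and countably many closed orbits. For all but countably many $\Delta>0$, the only periodic points of $f$ in $X$ are the equilibria. The supremum in \eqref{eq:main} then has finitely many terms, even if the flow is chaotic. If the linearizations at the equilibria have real spectra, ordinary boxes achieve rates arbitrarily close to $\lambda$.
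\end{Example}

\subsection{One Optimal Cone in Each Dimension}

Theorem~\ref{thm:formula} needs corners, while Lemma~\ref{lem:cost}(iii) uses a round cone. A single cone can provide both, because a linear map can magnify any small part of its boundary.

\begin{thm}\label{thm:cone}
For every $n$ there is a proper cone $K_\star\subset\R^n$ such that all pairs $(f,X)$ satisfying Assumption~\ref{as} have the following properties.
\begin{enumerate}
\item $\chi_{K_\star}(f)\le\chi_K(f)$ for every proper cone $K\subset\R^n$.
\item If each periodic orbit in $X$ has at least one real multiplier, then $\chi_{K_\star}(f)=\lambda$. In particular, this holds whenever $n$ is odd.
\end{enumerate}
\end{thm}

\begin{proof}
For $n\ge2$, Proposition~\ref{prop:univ} in the Appendix gives a cornered cone $K_\star$ whose $\GL$-images approximate every proper cone. By Lemma~\ref{lem:cost}(i),
\[
\omega_{K_\star}(\gamma)\le\omega_K(\gamma)
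\]
for all $K$ and $\gamma$. For $n=1$ this holds with $K_\star=\R_+$, since the two proper cones define the same domination relation.

Now apply Theorem~\ref{thm:formula} to $K_\star$ and Proposition~\ref{prop:lower} to $K$. This proves 1). Taking $K=\mathcal L$ in the displayed inequality and using Lemma~\ref{lem:cost}(iii) proves 2). A real matrix of odd order always has a real eigenvalue.
\end{proof}

\begin{coro}
Under Assumption~\ref{as}, extend $f$ by $\hat f(x,t)=(f(x),0)$, with invariant set $X\times\{0\}$. For the cone $K_\star\subset\R^{n+1}$, we have $\chi_{K_\star}(\hat f)=\lambda$.
\end{coro}

\begin{proof}
The extension has the same exponent and the same periodic orbits. Each orbit gains the multiplier $0$.
\end{proof}

The added state cannot be dropped in any even dimension.

\begin{thm}\label{thm:even}
Let $n$ be even, and let $R$ be the direct sum of $n/2$ rotations by $45^\circ$. Let $f(x)=sRx$ with $0<s<1$, and let $X$ be the closed unit ball. Then $\lambda=\log s$, whereas every proper cone $K$ satisfies
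\[
\chi_K(f)\ge\log s+\log(7/6).
\]
In particular, $\chi_K(f)>0$ for every $K$ when $6/7<s<1$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:lower} at the origin. It suffices to show that $\rho(B)\ge7/6$ whenever $B$ dominates a matrix $M$ similar to $R$.

Suppose that $r=\rho(B)<7/6$. After adding a small multiple of $J$, we may assume that $B$ maps $K\setminus\{0\}$ into $\intr K$. The Perron--Frobenius theorem for cones \cite[Ch.~1]{BP} gives $v\in\intr K$ and $\psi\in K^*$ with $Bv=rv$, $\psi B=r\psi$ and $\psi(v)=1$.

Put $m_k=\psi(M^kv)$. From $M^2=\sqrt2M-I$ and $M^4=-I$ we get $m_2=\sqrt2m_1-1$ and $m_4=-1$. The matrices $B^4+M^4$, $(B-M)^2$ and $(B^2+M^2)^2$ preserve $K$. Applying them to $v$ and evaluating $\psi$ gives $r\ge1$ and
\[
r^2-2rm_1+m_2\ge0,\qquad r^4+2r^2m_2-1\ge0 .
\]
Eliminating $m_1$ and $m_2$ yields
\[
r(\sqrt2-r)\le(\sqrt2\,r-1)\,\frac{r^4-1}{2r^2}.
\]
On $[1,7/6]$ the left side decreases and the right side increases. At $r=7/6$ the left side exceeds $0.28$ and the right side is below $0.21$. This is a contradiction.
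\end{proof}

We add two comments on the use of these results. First, for a given system and a given tolerance in the rate, $K_\star$ can be replaced by a polyhedral cone. The fields $B$ and $DF$ of Step~6 are bounded, so $B+\varepsilon J$ dominates $DF$ for all cones close enough to $K_\star$. Moreover, $\beta$ is upper semicontinuous in $B$ by submultiplicativity.

Secondly, the rates govern the subdivision strategy discussed in \cite{YMO}. If $\chi_K(f)=\lambda\ge0$, then in suitable coordinates initial cells with diameter of order $e^{-(\lambda+\varepsilon)k}$ keep the enclosures small for $k$ steps. The coordinates do not depend on $k$. However, our construction may oscillate at very fine scales, and we give no useful bounds on its complexity or on $C$ and $\delta_0$. Like a converse Lyapunov theorem, it shows what a search for coordinates can achieve without making that search efficient.

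\section{Conclusion}

For $C^1$ maps on compact forward invariant sets with finitely many periodic points of each period, we determined the infimal small-set growth rate of regular mixed monotone embeddings. The formula holds for every cornered cone, and one such cone is optimal among all proper cones. With that cone, only periodic orbits without real multipliers can force a rate above the Lyapunov exponent.

The results apply to sampled flows through decompositions of the flow map. They do not cover embeddings built from the vector field, systems with inputs, or continua of periodic points. In even dimensions $n\ge4$, we have not found a closed form for the optimal cost of an orbit without real multipliers.

\section*{Appendix}

The study of limits of projective images of a convex body goes back to Benz\'ecri \cite{Benz}, and we claim no novelty for the existence of bodies with a dense orbit. We need one that also has corners.

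\begin{prop}\label{prop:univ}
For $n\ge2$ there is a cornered cone in $\R^n$ whose $\GL$-images are dense among the proper cones.
\end{prop}

\begin{proof}
For $n=2$ take the quadrant. Let $d=n-1\ge2$, and identify a convex body $Q\subset\R^d$ with the cone over $\{1\}\times Q$. Let $\mathbb B$ be the closed unit ball and $e_1,\dots,e_d$ the standard basis. Call a convex body $Q\subseteq\mathbb B$ \emph{capped} if it contains a neighborhood of $e_d$ relative to $\mathbb B$.

Every proper cone is a limit of $\GL$-images of cones over capped bodies. Indeed, after a rotation it is the cone over a convex body. Intersect that body with a ball centered at an interior point, with radius slightly below the largest distance from that point to the body. The sphere meets the interior of the body. An orientation-preserving similarity therefore makes the intersection capped.

Let $Q_1,Q_2,\dots$ list a countable dense family of capped bodies, each infinitely often. Put
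\[
\Pi=\operatorname{conv}\{\pm e_1/2,\dots,\pm e_{d-1}/2,\,-e_d/2,\,2e_d\}.
\]
Since $e_d\in\intr\Pi$, there are disjoint open balls $V_j\subset\Pi\cap\{\|v\|>3/4\}$ centered on the unit sphere. Choose neighborhoods $W_j\subseteq Q_j$ of $e_d$ relative to $\mathbb B$, with diameters tending to zero.

Lorentz boosts act on $\mathbb B$ by
\[
(v',v_d)\mapsto\frac{(\sqrt{1-b^2}\,v',\ v_d-b)}{1-bv_d},\qquad 0<b<1 .
\]
As $b\to1$, they converge to $-e_d$ uniformly outside any neighborhood of $e_d$. A boost followed by a rotation thus gives a projective bijection $\Lambda_j$ of $\mathbb B$, induced by an element of $\GL$, with $\Lambda_j(\mathbb B\setminus W_j)\subseteq V_j$. In particular $\Lambda_j(Q_j)\supseteq\mathbb B\setminus V_j$. Define
\[
\Omega=\Pi\cap\bigcap_j\Lambda_j(Q_j).
\]
This compact convex set agrees with $\Pi$ on $\{\|v\|\le3/4\}$. That region contains $d+1$ affinely independent vertices of $\Pi$ in its interior. The image of a cone modulo one of its rays depends only on the cone near that ray. Hence the cone over $\Omega$ is proper and cornered.

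The balls $V_j$ are disjoint and lie in $\Pi$, so
\[
Q_j\setminus W_j\subseteq\Lambda_j^{-1}(\Omega)\subseteq Q_j .
\]
Along the indices for which $Q_j$ is a fixed body $Q$, the sets $\Lambda_j^{-1}(\Omega)$ converge to $Q$. The closure of the $\GL$-orbit of the cone over $\Omega$ thus contains all cones over capped bodies, and therefore all proper cones.
\end{proof}

\end{document}
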